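# On the information in partly interval-censored joint models with an unspecified random effects distribution – a power law in the proportion of exact event times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Webb, Zou, Lo and Ma (2024) fit joint models to partly interval-censored data by estimating the random effects as parameters. They leave open whether inference from such data is robust to the random effects distribution. We determine the cost of this robustness in the random-intercept Cox model with a non-zero association, finitely many fixed visits, and $m$ measurements per individual having normal errors of known variance. Suppose that a proportion $p$ of individuals have exact event times, and that the random effects are normal but are not assumed to be. For fixed $m$, the efficient information for the association is zero at $p=0$, and equals $p^{(1-\varrho)/(1+\varrho)+o(1)}$ as $p\to0$, where $\varrho$ is the reliability of the mean measurement. An explicit estimator attains this exponent with a non-parametric baseline hazard. We also find, with its exact constant, the number of measurements above which the information stays bounded away from zero. With no exact times, order $\log n/(\log\log n)^2$ measurements are necessary and sufficient for root-$n$ estimation over a neighbourhood of the normal distribution. The minimax lower bounds also cover random slopes and baseline covariates, provided the intercept distribution may depend on them.

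## 1 Introduction

In trials such as the advanced melanoma study analysed by Webb et al. (2024), a biomarker is measured a few times with error, and progression is detected at intermittent scans. Most or all event times are then known only up to an interval. Joint models link the biomarker to the event through random effects, which are usually taken to be normal.

Under right censoring the normality assumption can be dropped. The conditional score of Tsiatis and Davidian (2001) needs no random effects distribution, and likelihood methods have been found to tolerate mis-specification (Song et al., 2002; Rizopoulos et al., 2008). Webb et al. ask whether such robustness survives partly-interval censoring. Their own theory conditions on the random effects and lets the number $m$ of measurements per individual diverge. It has a bias term of order $1/m$, which is negligible at the root-$n$ scale only if $m/\sqrt n\to\infty$, unless its coefficient vanishes.

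Other work leaves the question open. Kim (2003) treats partly interval-censored Cox regression with error-free covariates. For a mismeasured covariate, Wen and Chen (2014) give a distribution-free method under proportional odds, and Mandal et al. (2019) propose estimating equations for transformation models. In general measurement error models, Tsiatis and Ma (2004) construct locally efficient estimators, which presupposes positive information, and Butucea and Taupin (2008) prove upper bounds on rates. In binary panel models, Chamberlain (2010) shows that the information can vanish, and Dhaene and Weidner (2023) study approximate moment conditions. We know of no earlier lower bound for the present model, nor of a result describing how exact and interval-censored observations combine in it.

We show that in the random-intercept model they combine according to a power law. Interval-censored observations at fixed visits carry no information on their own. A proportion $p$ of exact observations carries information $O(p)$ on its own. Together they carry information $p^{(1-\varrho)/(1+\varrho)+o(1)}$.

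Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Model setup

We observe $n$ independent individuals. A generic individual has event time $Y$, with trajectory and hazard
$$
z(t)=\mu(t)+\kappa+\boldsymbol\xi(t)^\top\boldsymbol\kappa',\qquad h(t)=h_0(t)\exp\{\mathbf x^\top\boldsymbol\beta+\gamma z(t)\}. \tag{2.1}
$$
Here $\kappa$ is the random intercept and $\boldsymbol\kappa'$ holds any further random effects. The trajectory is measured at $m\ge1$ fixed times, with independent $N(0,\sigma^2)$ errors. As in the asymptotic theory of Webb et al., $\sigma>0$ is known and everyone has all $m$ measurements. We scale the biomarker so that the working density of $\kappa$ is the standard normal density $\varphi$.

Visits occur at fixed times $0=t_0<t_1<\dots<t_K$, where $K\geq1$. With probability $p$, independently of everything else, an individual is *monitored*, and $Y$ is then recorded exactly if $Y\le t_K$. For other individuals we see only the indicators $1(Y>t_j)$. We know who is monitored.

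Except in Theorem 4.3, we use the *random-intercept model*, in which $\mathbf x$ and $\boldsymbol\kappa'$ are absent and $\mu$ is known. We subtract $\mu$ from the measurements and absorb $e^{\gamma\mu}$ into $h_0$. The measurements then reduce by sufficiency to their mean $W$, and
$$
W\mid\kappa\sim N(\kappa,s^2),\qquad s^2=\sigma^2/m,\qquad \varrho=1/(1+s^2),\qquad \omega=(1-\varrho s^2/2)^{1/2}.
$$
Thus $\varrho$ is the reliability of $W$. We will use the identity $\varrho/(2\omega^2)=1/(2+s^2)$. Let $H_0$ be the cumulative baseline hazard. Given $\kappa$, we may take $H_0(Y)$ to be exponential with rate $e^{\gamma\kappa}$.

Let $g$ be the true density of $\kappa$. The parameter set $\mathcal P$ is defined by
$$
\gamma_-\le\gamma\le\gamma_+,\qquad h_-\le h_0\le h_+,\qquad |g/\varphi-1|\le\eta,
$$
for fixed $0<\gamma_-<\gamma_+$, $0<h_-<h_+$ and $0<\eta\le1/2$. Negative associations follow by symmetry. We study two quantities:

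- the minimax risk $\mathcal R=\inf_{\hat\gamma}\sup_{\mathcal P}E|\hat\gamma-\gamma|$;
- the efficient information $I(m,p)$ for $\gamma$ at $(\gamma,h_0,\varphi)$, with $h_0$ and $g$ non-parametric.

The latter is the infimum of the Fisher information at $t=0$ over the submodels $(\gamma-t,\ h_0(1+tb_1),\ \varphi(1+tb_2))$, with $b_1,b_2$ bounded and $\int b_2\varphi=0$.

Positive constants $c,C$ may change from line to line. They never depend on $n$, $m$ or $p$.

## 3 Estimation

### 3.1 A corrected estimating function

Define $\mathcal T_bu(w)=e^{bw-b^2s^2/2}u(w-bs^2)$. Completing the square gives
$$
E\{\mathcal T_bu(W)\mid\kappa\}=e^{b\kappa}E\{u(W)\mid\kappa\}. \tag{3.1}
$$
For $u=1$ this is the correction of Stefanski (1989) and Nakamura (1992). Like Butucea and Taupin (2008), we combine correction with a weight function.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported on $[-2,0]$ and equals one on $[-3/2,-1/2]$. For $A\ge0$ put
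$$
\chi_0(w)=\chi(w+A),\qquad \chi_1(w)=w\chi_0(w)-s^2\chi_0'(w),\qquad \bar\chi(\kappa)=E\{\chi_0(W)\mid\kappa\}.
$$
Integration by parts gives $E\{\chi_\nu(W)\mid\kappa\}=\kappa^\nu\bar\chi(\kappa)$ for $\nu=0,1$.

Only the first visit is needed. Write $\lambda=H_0(t_1)$, $\lambda_\pm=h_\pm t_1$, $\vartheta=(\gamma,\lambda)$ and $S_\vartheta(z)=\exp(-\lambda e^{\gamma z})$. Taylor's formula with integral remainder gives, for $k\ge1$,
$$
S_\vartheta(z)=\sum_{l=0}^k\frac{(-\lambda)^l}{l!}e^{l\gamma z}-\frac{(-1)^k}{k!}e^{k\gamma z}J_k(\vartheta,z), \tag{3.2}
$$
where
$$
J_k(\vartheta,z)=\int_0^\lambda(\lambda-v)^ke^{\gamma z}\exp(-ve^{\gamma z})\,dv .
$$
With $D(t)=H_0(t_1)-H_0(t)$, we have $J_k(\vartheta,\kappa)=E\{1(Y\le t_1)D(Y)^k\mid\kappa\}$. Hence the whole sample can estimate the series, and the monitored individuals are needed only for its small remainder.

Let $\mathbb P_n$ denote the average over all individuals and $\mathbb P_E$ the average over monitored ones, with $\mathbb P_E=0$ if there are none. For a candidate $\vartheta'=(\gamma',\lambda')$, define $\mathbf U=(U_0,U_1)$ by
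$$
\begin{aligned}
U_\nu(\vartheta')={}&\mathbb P_n\Big\{1(Y>t_1)\chi_\nu(W)-\sum_{l=0}^k\frac{(-\lambda')^l}{l!}\mathcal T_{l\gamma'}\chi_\nu(W)\Big\}\\
&+\frac{(-1)^k}{k!}\,\mathbb P_E\big\{1(Y\le t_1)\hat D(Y;\gamma')^k\,\mathcal T_{k\gamma'}\chi_\nu(W)\big\}.
\end{aligned}\tag{3.3}
$$
Here $\hat D$ is the corrected Breslow estimator
$$
\hat D(t;\gamma')=\min\Big[\lambda_+,\ \mathbb P_E\frac{1(t<Y\le t_1)}{\max\{c_0,\hat y(Y,\gamma')\}}\Big],\qquad
\hat y(t,\gamma')=\mathbb P_E\{1(Y\ge t)e^{\gamma'W-\gamma'^2s^2/2}\}.
$$
The constant $c_0>0$ is a lower bound for $y(t,\gamma')=E\{1(Y\ge t)e^{\gamma'\kappa}\}$ over $\mathcal P$, $t\le t_1$ and $\gamma'\in[\gamma_-,\gamma_+]$.

The estimator $\hat\vartheta=(\hat\gamma,\hat\lambda)$ minimises $|\mathbf U|$ over a grid of mesh $1/n$ in $[\gamma_-,\gamma_+]\times[\lambda_-,\lambda_+]$.

### 3.2 Choice of tuning parameters

Let $L=\log\min(n,1/p)$ and $B=2\max(1,\lambda_+)$. We take
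$$
x=\frac1{\gamma_+}\log\frac L{\log L},\qquad L'=L+\frac{2BL}{\log L},\qquad A=\frac{(s\sqrt{L'}-x)_+}{\omega}. \tag{3.4}
$$
The order $k=k(\gamma')$ is an integer $l\ge1$ that minimises
$$
\tau_l=\frac{B^l}{l!}\exp(-l\gamma'A+l^2\gamma'^2s^2/2).
$$
As exact times become scarcer, $A$ grows and the weight moves towards individuals at low risk. This resembles identification from tails in econometrics (Khan and Tamer, 2010).

## 4 Large sample results

**Proposition 4.1.** *In the random-intercept model there are $L_0$ and $C$ such that, for all $n,m,p$ with $L\ge L_0$,*
$$
\sup_{\mathcal P}E|\hat\gamma-\gamma|\le n^{-1/2}\exp\{\varrho A^2/4+C(1+A)\}.
$$

Our main result shows that the leading term of this exponent is exact when first $n\to\infty$ and then $p\to0$.

**Theorem 4.1.** *In the random-intercept model, fix $\gamma>0$, a baseline hazard bounded away from zero and infinity, and $\epsilon\in(0,1)$. Put $L=\log(1/p)$ and*
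$$
m^*=\gamma^2\sigma^2L/(\log L)^2 .
$$
*The following hold as $p\to0$.*

*(a) Uniformly over $1\le m\le(1-\epsilon)m^*$,*
$$
-\log I(m,p)=\{1+o(1)\}\,\frac{(s\sqrt L-\gamma^{-1}\log L)^2}{2+s^2}\longrightarrow\infty .
$$
*In particular, for fixed $m$ we have $I(m,0)=0$ and*
$$
I(m,p)=p^{\frac{1-\varrho}{1+\varrho}+o(1)},\qquad \frac{1-\varrho}{1+\varrho}=\frac{\sigma^2}{2m+\sigma^2}.
$$

*(b) Uniformly over $m\ge(1+\epsilon)m^*$, $I(m,p)$ is bounded away from zero.*

*Remark 4.1.* For fixed $m$, the exponent does not depend on $\gamma$, the baseline hazard or the visit schedule. It is unchanged if $h_0$ is known. When the error variance equals the intercept variance, it is $1/3$, $1/5$ and $1/11$ for $m=1,2,5$.

The next result allows any $p$ that is small enough, including $p=0$.

**Theorem 4.2.** *In the random-intercept model, let $L=\log\min(n,1/p)$ and fix $\epsilon>0$. There are $c,C,L_0$ such that the following hold whenever $L\ge L_0$.*

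*(a) If $m\le cL/(\log L)^2$, then $e^{cL/m}\le n\mathcal R^2\le e^{CL/m}$.*

*(b) If $m\ge(1+\epsilon)\gamma_+^2\sigma^2L/(\log L)^2$, then $c\le n\mathcal R^2\le C$.*

For $p=0$, root-$n$ estimation therefore needs order $\log n/(\log\log n)^2$ measurements, and that order suffices. For $p=0$ and fixed $m$, Proposition 4.1 still gives the polynomial rate $n^{-1/(2+s^2)+o(1)}$.

**Theorem 4.3.** *In the general model (2.1), let $\mu$ and $\boldsymbol\xi$ be bounded, and let $h_0$ be bounded away from zero and infinity. Let $\mathbf X=(\mathbf x,\boldsymbol\kappa')$ satisfy $Ee^{c|\mathbf X|^2}<\infty$ for some $c>0$. Suppose that everything is known except $\gamma\in[\gamma_-,\gamma_+]$ and the conditional density of $\kappa$ given $\mathbf X$, which lies between $(1-\eta)\varphi$ and $(1+\eta)\varphi$. Then both lower bounds of Theorem 4.2 hold for the minimax risk over this class, even if $\mathbf X$ is observed.*

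*Remark 4.2.* The bound $n\mathcal R^2\ge c$ holds even if all random effects are observed. The $\sqrt{nm}$ normalisation stated in the supplement of Webb et al. therefore cannot hold uniformly for $\gamma$.

## 5 Discussion and concluding remarks

With fixed visits and no exact times, the distribution-free root-$n$ inference available under right censoring does not exist for bounded $m$. This is so however small the departure $\eta$ from normality. In the random-intercept model, however, the remedy is modest: fewer than $\log n$ measurements restore the root-$n$ rate, as does any fixed positive proportion of exact times.

The loss sets in slowly when $|\gamma|\sigma$ is small. The simulations of Webb et al. have $|\gamma|\sigma\le0.1$, so our results do not conflict with the good performance they report. We have not studied our estimator numerically.

There are three limitations. First, the upper bounds are proved only for a random intercept and use all $m$ measurements. The lower bounds remain valid if measurement stops once the event is detected, since this only removes data. Second, for $p=0$ we have not matched the constants in the exponents of Theorem 4.2(a). Third, the results do not cover randomly timed visits.

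## References

Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Math.* 20, 357–396.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* 44, 393–421.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Kim, J. S. (2003). Maximum likelihood estimation for the proportional hazards model with partly interval-censored data. *J. R. Statist. Soc. B* 65, 489–502.

Mandal, S., Wang, S. and Sinha, S. (2019). Analysis of linear transformation models with covariate measurement error and interval censoring. *Statist. Med.* 38.

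Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics* 48, 829–838.

Rizopoulos, D., Verbeke, G. and Molenberghs, G. (2008). Shared parameter models under random effects misspecification. *Biometrika* 95, 63–74.

Song, X., Davidian, M. and Tsiatis, A. A. (2002). A semiparametric likelihood approach to joint modeling of longitudinal and time-to-event data. *Biometrics* 58, 742–753.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Tijdeman, R. (1971). On the number of zeros of general exponential polynomials. *Indag. Math.* 33, 1–7.

Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. *Biometrika* 88, 447–458.

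Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika* 91, 835–848.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Webb, A., Zou, N., Lo, S. N. and Ma, J. (2024). On a penalised likelihood approach for joint modelling of longitudinal covariates and partly interval-censored data – an application to the Anti-PD1 brain collaboration trial. arXiv:2412.03042.

Wen, C.-C. and Chen, Y.-H. (2014). Functional inference for interval-censored data in proportional odds model with covariate measurement error. *Statist. Sinica* 24, 1301–1317.

# Supplementary Material

## A Lemmas

Both lemmas quantify the linear independence of the survival probabilities at different visits. The first is of a classical type; compare Tijdeman (1971). The second is a quantitative form of the Wronskian argument associated with Borel (1897).

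**Lemma A.1.** *Fix $0=\lambda_0<\dots<\lambda_K$. Let $P_0,\dots,P_K$ be polynomials of degree less than $k$, and put $R(\zeta)=\sum_jP_j(\zeta)e^{-k\lambda_j\zeta}$. Then*
$$
\max_j\|P_j\|_{H^2}\le e^{Ck}\|R\|_{H^2},
$$
*where $\|\cdot\|_{H^2}$ is the $\ell^2$ norm of the Taylor coefficients at zero, and $C$ depends only on the $\lambda_j$.*

Write $\|f\|_r=\max_{|z|\le r}|f(z)|$, the maximum being over complex $z$.

**Lemma A.2.** *Fix $\gamma>0$ and $K$. Let $k$ be sufficiently large and $\log k\le r\le k$. Suppose that $\lambda_0=0$ and*
$$
e^{-\gamma r/2}\le\lambda_j-\lambda_{j-1}\le e^{\gamma r/2}\qquad(1\le j\le K), \tag{A.1}
$$
*and put $S_j(z)=\exp(-\lambda_je^{\gamma z})$. Then all polynomials $Q_0,\dots,Q_K$ of degree at most $k$ satisfy*
$$
\max_j\|Q_j\|_r\le e^{Ck}\int_{-r}^{-r/2}\Big|\sum_jQ_jS_j\Big|\,dz,
$$
*where $C$ depends only on $\gamma$ and $K$.*

We also need an elementary bound for the $N(0,s^2)$ density $\varphi_s$. Pairing $z$ with $-z$, and using $s\le\sigma$, gives
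$$
\int_{-1}^1\varphi_s(t-z)\,dz\ge e^{-t^2/(2s^2)}\int_{-1}^1\varphi_s(z)\,dz\ge c\,e^{-t^2/(2s^2)}. \tag{A.2}
$$

## B Proofs

### Proof of Proposition 4.1

All bounds are uniform over $\mathcal P$ and over the candidate $\vartheta'$.

*Step 1: the terms of the series.* Put $w_l=l\gamma's^2-A$. The function $\lambda'^l\mathcal T_{l\gamma'}\chi_\nu/l!$ is supported on $[w_l-2,w_l]$. It and its derivative are bounded by $C(1+A)\tau_l$.

Use $B^l/l!\le\exp(Be^{\gamma'x}-l\gamma'x)$ with $l=\lceil(A+x)/(\gamma's^2)\rceil$. Since $k$ minimises $\tau_l$,
$$
\tau_k\le C\exp\{Be^{\gamma_+x}-(A+x)^2/(2s^2)\}.
$$
By (3.4), $(A+x)^2-\varrho s^2A^2/2\ge(\omega A+x)^2\ge s^2L'$. Therefore
$$
\tau_k\le\bar\tau:=Ce^{-L/2-\varrho A^2/4}. \tag{B.1}
$$

We next show that
$$
\sum_{l=0}^k\tau_l\exp\{-\varrho\min(w_l,0)^2/4\}\le Ce^{-\varrho A^2/4}. \tag{B.2}
$$
If $w_l\le0$, then $w_l^2\le A^2$, and so
$$
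\tau_l=\frac{B^l}{l!}e^{(w_l^2-A^2)/(2s^2)}\le\frac{B^l}{l!}e^{\varrho(w_l^2-A^2)/4}.
$$
For the other terms, note that $l\gamma'^2s^2\le\gamma'A+\log l+C$ for $1\le l\le k$. This is clear at $l=1$, follows from $\tau_k\le\tau_{k-1}$ at $l=k\ge2$, and holds in between by convexity. Thus, when $w_l>0$,
$$
\tau_l\le\frac{(C\sqrt l)^l}{l!}e^{-l\gamma'A/2}\le\frac{(C\sqrt l)^l}{l!}e^{-A^2/(2s^2)}.
$$
Summing proves (B.2).

*Step 2: the full-sample average.* Let $F$ and $F_n$ be the true and empirical distribution functions of $W$. Since $g\le2\varphi$, we have $E|F_n(w)-F(w)|\le Cn^{-1/2}e^{-\varrho w^2/4}$. Hence
$$
Z=\int\frac{|F_n(w)-F(w)|\,e^{\varrho w^2/4}}{1+w^2}\,dw
$$
has mean at most $Cn^{-1/2}$. By integration by parts and (B.2), the average of the series in (3.3) differs from its mean by at most $C(1+A)^3e^{-\varrho A^2/4}Z$. The remaining term $1(Y>t_1)\chi_\nu(W)$ does not involve $\vartheta'$ and has variance at most $C(1+A)^2e^{-\varrho A^2/2}$.

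*Step 3: the monitored average.* Let $\Delta$ be the sum of $\sup|\hat y-y|$ and the largest deviation of $\mathbb P_E$ from the true probability over rectangles in $(Y,W)$ with $Y\le t_1$.

For a VC-subgraph class with envelope bounded in $L^2$, the expected maximal deviation of an average of $N$ observations is at most $CN^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Conditioning on the binomial number monitored gives
$$
E\min(1,\Delta)\le C\min\{1,(np)^{-1/2}\}=Cn^{-1/2}e^{L/2}.
$$

The density of $Y$ is $h_0(t)y(t,\gamma)$, so $D(t)=E\{1(t<Y\le t_1)/y(Y,\gamma)\}$. The function $y\ge c_0$ is monotone in $t$ and Lipschitz in $\gamma'$. It follows that
$$
\sup_t|\hat D(t;\gamma')-D(t)|\le C\min(1,\Delta)+C|\gamma'-\gamma|.
$$
In the last term of (3.3), replace $\hat D$ by $D$, and then replace $\mathbb P_E$ by the expectation. By Step 1, and integration by parts in each variable, the total change is at most
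$$
C(1+A)\bar\tau\{\min(1,\Delta)+|\gamma'-\gamma|\}.
$$

*Step 4: the mean.* By (3.1) and (3.2), the expectation obtained after these replacements is
$$
\bar U_\nu(\vartheta')+\frac{(-1)^k}{k!}E\big[\kappa^\nu\bar\chi(\kappa)e^{k\gamma'\kappa}\{J_k(\vartheta,\kappa)-J_k(\vartheta',\kappa)\}\big],
$$
where $\bar U_\nu(\vartheta')=E[\kappa^\nu\chi_0(W)\{S_\vartheta(\kappa)-S_{\vartheta'}(\kappa)\}]$.

Exponential laws with rates $e^{\gamma z}$ and $e^{\gamma'z}$ are within $|z||\gamma-\gamma'|$ in total variation. The difference of the $J_k$ is therefore at most $CB^k(1+|\kappa|)|\vartheta'-\vartheta|$. Also, (3.1) gives $B^k\bar\chi(\kappa)e^{k\gamma'\kappa}/k!\le\tau_k$. Together with Steps 2 and 3, this yields
$$
|\mathbf U(\vartheta')-\bar{\mathbf U}(\vartheta')|\le\mathcal E+C(1+A)\bar\tau|\vartheta'-\vartheta|, \tag{B.3}
$$
where $\mathcal E$ does not depend on $\vartheta'$ and $E\mathcal E\le C(1+A)^3n^{-1/2}e^{-\varrho A^2/4}$.

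*Step 5: identification.* Let $\ell(z)=\log(\lambda'/\lambda)+(\gamma'-\gamma)z$. The product $\ell\,(S_\vartheta-S_{\vartheta'})$ is non-negative. On $[-A-3,1]$ it is at least $e^{-C(1+A)}\ell^2$, by the mean value theorem.

Under $\varphi$, we can write $\kappa=\varrho W+\varepsilon$, where $W\sim N(0,1/\varrho)$ and $\varepsilon\sim N(0,1-\varrho)$ are independent. Restrict to $|W+A+1|\le1/2$ and $|\varepsilon|\le1$. For each such $\varepsilon$, the integral of $\ell(\varrho w+\varepsilon)^2$ over this range of $w$ is at least $c(1+A)^{-2}|\vartheta'-\vartheta|^2$. Since $g\ge\varphi/2$,
$$
\log(\lambda'/\lambda)\bar U_0+(\gamma'-\gamma)\bar U_1\ge e^{-\varrho A^2/2-C(1+A)}|\vartheta'-\vartheta|^2.
$$
The function $\bar{\mathbf U}$ is also Lipschitz and vanishes at $\vartheta$. Thus
$$
e^{-\varrho A^2/2-C(1+A)}|\vartheta'-\vartheta|\le|\bar{\mathbf U}(\vartheta')|\le C|\vartheta'-\vartheta|. \tag{B.4}
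$$

For large $L$, we have $\varrho A^2/2\le L's^2/(2+s^2)\le(1-c)L$. By (B.1), the last term of (B.3) is then at most half of the lower bound in (B.4). Comparing $\hat\vartheta$ with the grid point nearest to $\vartheta$ gives
$$
|\hat\vartheta-\vartheta|\le e^{\varrho A^2/2+C(1+A)}(\mathcal E+1/n).
$$
Finally, $1/n\le n^{-1/2}e^{-\varrho A^2/4}$ because $L\le\log n$. Taking expectations completes the proof. ∎

### Proof of Theorem 4.1

Put $a=s\sqrt L$ and $d_0=a-\gamma^{-1}\log L$. In the range of part (a), $a\ge\gamma^{-1}\log L$ and $d_0\ge ca$.

*Lower bound on the information.* Choose $\mathcal P$ with $\gamma_+=\gamma$ and $h_-<\inf h_0\le\sup h_0<h_+$. Each submodel of Section 2 lies in $\mathcal P$ for small $t\ge0$. If its Fisher information is $I'$, Le Cam's two-point method gives $\liminf_n n\mathcal R^2\ge c/I'$, with $c$ absolute. Proposition 4.1 therefore implies
$$
I(m,p)\ge\exp\{-(\omega A)^2/(2+s^2)-C(1+A)\}.
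$$
By (3.4), $\omega A=d_0\{1+o(1)\}$ in part (a), and $A=0$ eventually in part (b). It remains to prove the upper bound in (a).

*Step 1: the efficient score.* Let $\dot\ell$ be the score for $\gamma$, and let $\psi$ be the efficient score scaled so that $E\psi^2=1$. Then $I(m,p)^{1/2}=E\psi\dot\ell$. Orthogonality to the scores for $g$ means that
$$
E(\psi\mid\kappa)=0. \tag{B.5}
$$
Write $\lambda_j=H_0(t_j)$ and $S_j(z)=\exp(-\lambda_je^{\gamma z})$. For unmonitored individuals, write
$$
\psi=\sum_{j=0}^Ku_j(W)1(Y>t_j).
$$
For monitored individuals, write $\psi=f_v(W)$ when $H_0(Y)=v\le\lambda_K$, and $\psi=f_*(W)$ when $Y>t_K$.

In the rest of this proof set
$$
k=\lceil4a/(\gamma s^2)\rceil,\qquad x=\gamma^{-1}\log k=\gamma^{-1}\log L+O(\log a).
$$
For a function $u$, define
$$
\tilde u(t)=u(x+t)e^{-t^2/(2s^2)},\qquad N(u)^2=\int u(x+t)^2e^{-t^2/(2s^2)}\,dt\ \ge\ \|\tilde u\|_{L^2}^2 .
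$$
When $|z-x|\le1$, the rate $e^{\gamma z}$ is of order $k$. Hence $\varphi(z)\ge e^{-Ck}$, and given $\kappa=z$ and the monitoring status, every outcome has probability or density at least $e^{-Ck}$. By (A.2), the joint density of the outcome and $W$, given the status, is at least $e^{-Ck}e^{-(w-x)^2/(2s^2)}$. Thus $E\psi^2=1$ implies
$$
\sum_jN(u_j)^2+p\Big\{N(f_*)^2+\int_0^{\lambda_K}N(f_v)^2\,dv\Big\}\le e^{Ck}. \tag{B.6}
$$

*Step 2: continuation to a vertical line.* We have
$$
E\{u(W)\mid\kappa=z\}=\varphi_s(z-x)\int\tilde u(t)e^{t(z-x)/s^2}\,dt .
$$
By (B.6) and the Cauchy–Schwarz inequality, $E(\psi\mid\kappa=z)$ is entire. So (B.5) holds for all complex $z$.

On the line $z=x+\mathrm iy$, the integral above is a Fourier transform. Multiplication by $e^{\gamma z}=ke^{\mathrm i\gamma y}$ corresponds to the operator $k\mathsf S$, where $\mathsf S\tilde u(t)=\tilde u(t-\gamma s^2)$ is a unitary shift. Fourier inversion turns (B.5) into
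$$
(1-p)\sum_je^{-k\lambda_j\mathsf S}\tilde u_j=-p\Big\{e^{-k\lambda_K\mathsf S}\tilde f_*+\int_0^{\lambda_K}k\mathsf S\,e^{-kv\mathsf S}\tilde f_v\,dv\Big\}. \tag{B.7}
$$
By (B.6), the right side has $L^2$ norm at most $e^{Ck}\sqrt p$.

*Step 3: separating the visits.* Truncate each $\tilde u_j$ to $|t|\le k\gamma s^2/2$. Since $k\gamma s^2/2\ge2a$, the part removed has norm at most $e^{-a^2/s^2}N(u_j)=pN(u_j)$. After truncation, the left side of (B.7) therefore still has norm at most $e^{Ck}\sqrt p$.

Divide the truncation interval into $k$ pieces of length $\gamma s^2$. For $t$ in the leftmost piece, put
$$
P_{j,t}(\zeta)=\sum_{l=0}^{k-1}\tilde u_j(t+l\gamma s^2)\zeta^l .
$$
In this representation $\mathsf S$ is multiplication by $\zeta$, and the squared $L^2$ norm is the integral over $t$ of the squared $H^2$ norm. Apply Lemma A.1 for each $t$, integrate, and restore the parts removed. Because $p=e^{-a^2/s^2}$ and $k\le Ca/s^2$, we obtain
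$$
\int u_j(w)^2e^{-(w-x)^2/s^2}\,dw=\|\tilde u_j\|_{L^2}^2\le e^{Ck}p\le e^{-b^2/s^2}, \tag{B.8}
$$
with $b=a-C'$ for a constant $C'$.

*Step 4: the covariance with the score.* Define $d$ by $\omega d=b-x/\omega$. Since $x/\omega-x=O(s^2\log L)=o(a)$, we have $\omega d=d_0\{1+o(1)\}$. Expanding $b^2$ also gives
$$
(d+x)^2-b^2\le\varrho s^2d^2/2. \tag{B.9}
$$

The score $\dot\ell$ is a conditional expectation of $\kappa\{1-H_0(Y)e^{\gamma\kappa}\}$, whose second moment given $(\kappa,W)$ is $\kappa^2$. We split $E\psi\dot\ell$ into three parts and apply the Cauchy–Schwarz inequality to each.

Monitored individuals contribute at most $\sqrt p$. This is at most $e^{-\varrho d^2/4}$, because $\varrho d^2/2\le a^2/(2+s^2)\le L$.

Unmonitored individuals with $|W|>d$ contribute at most
$$
[E\{\kappa^21(|W|>d)\}]^{1/2}\le C(1+d)e^{-\varrho d^2/4}.
$$

The remaining individuals contribute $(1-p)\sum_jE\{u_j(W)1(|W|\le d)\,\partial_\gamma S_j(\kappa)\}$. The derivatives $\partial_\gamma S_j$ are bounded, and $W\sim N(0,1/\varrho)$. By (B.8), this contribution is at most
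$$
C\Big[\int_{-d}^d\exp\Big\{\frac{(w-x)^2-b^2}{s^2}-\varrho w^2\Big\}dw\Big]^{1/2}.
$$
The exponent is convex, since $s^{-2}>\varrho$, and is largest at $w=-d$. By (B.9), its value there is at most $-\varrho d^2/2$.

Adding the three parts gives
$$
I(m,p)\le C(1+d)^2e^{-\varrho d^2/2}=\exp\big[-\{1+o(1)\}\,d_0^2/(2+s^2)\big].
$$
This argument did not use the scores for $h_0$, which justifies Remark 4.1. Finally, $I(m,0)\le I(m,p)$, because exact times can be coarsened to intervals. Hence $I(m,0)=0$. ∎

### Proof of Theorems 4.2 and 4.3

The upper bounds follow from Proposition 4.1, since $A\le C\sqrt{L/m}$ in (a) and $A=0$ in (b). It suffices to prove the lower bounds in the setting of Theorem 4.3. Taking $\mathbf X$ absent and $\mu=0$ then gives those of Theorem 4.2.

Put $\gamma=\gamma_-$ and $\gamma'=\gamma+\delta$. Given $(\kappa,\mathbf X)$, the Fisher information for the association in the event data is at most $\sup_tz(t)^2$. The two conditional laws are therefore within Hellinger distance
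$$
C\delta(1+|\kappa|+|\mathbf X|). \tag{B.10}
$$
Taking $\delta=cn^{-1/2}$ proves $n\mathcal R^2\ge c$, even with $\kappa$ observed.

For the bound in (a), we find a second random effects density by convex duality, in the spirit of Donoho and Liu (1991). Let
$$
k=\lfloor c_1L\rfloor,\qquad r=c_2s\sqrt k,
$$
with small constants $c_1$ and $c_2\le1/8$ to be chosen. The constants $C$ below do not depend on them. We have $r^2\le Ck$. If $m\le cL/(\log L)^2$ with $c$ small enough, then $\log k\le r\le k$ for large $L$.

*Step 1: an inequality for test functions.* Given $\mathbf X$, the measurements again reduce to $W\sim N(\kappa,s^2)$. The probability of surviving visit $j$ is $S_j(\kappa)=\exp(-\lambda_je^{\gamma\kappa})$, where $\lambda_j$ now depends on $\mathbf X$ and
$$
|\log(\lambda_j-\lambda_{j-1})|\le C(1+|\mathbf X|).
$$
Hence (A.1) holds on $\mathcal G=\{|\mathbf X|\le c_3r\}$ for some $c_3>0$.

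Let $P$ and $P'$ be the laws of an unmonitored individual's data under $(\gamma,\varphi)$ and $(\gamma',\varphi)$. Let $\|\cdot\|$ be the norm of $L^2(P+P')$. For a bounded function $\psi=\sum_ju_j(\mathbf X,W)1(Y>t_j)$, write
$$
R(\mathbf X,z)=E_\gamma(\psi\mid\mathbf X,\kappa=z)=\sum_jG_j(z)S_j(z),\qquad G_j=u_j(\mathbf X,\cdot)*\varphi_s .
$$
We claim that there are constants $C_1$ and $c_4>0$ with
$$
|(P'-P)\psi|\le\delta e^{C_1k}E|R(\mathbf X,\kappa)|+C\delta e^{-c_4r^2}\|\psi\|. \tag{B.11}
$$

Condition on $(\mathbf X,\kappa)$. By (B.10), the Cauchy–Schwarz inequality and the sub-Gaussian tails, the complement of $\mathcal G\cap\{|\kappa|\le r\}$ contributes at most $C\delta e^{-c_4r^2}\|\psi\|$. The event itself contributes at most
$$
C\delta r\,E\{1_{\mathcal G}\max_j\|G_j\|_r\}. \tag{B.12}
$$

Fix $\mathbf X\in\mathcal G$, and put $z_*=-r/2-1$ and $\|\psi\|_{\mathbf X}^2=P(\psi^2\mid\mathbf X)$. For $|\kappa-z_*|\le1$, every outcome has probability at least $e^{-Cr}$. By (A.2), with $r^2\le Ck$ and $s\ge k^{-1/2}$, the joint density of the outcome and $W$ is at least $e^{-Ck}\varphi_s(w-z_*)$.

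The Hermite expansion of $\varphi_s(w-z)/\varphi_s(w-z_*)$ now bounds the $l$th Taylor coefficient of $G_j$ at $z_*$ by $e^{Ck}\|\psi\|_{\mathbf X}/(s^l\sqrt{l!})$. The Taylor polynomial $Q_j$ of degree $k$ therefore satisfies
$$
\|G_j-Q_j\|_r\le e^{Ck}\|\psi\|_{\mathbf X}\sum_{l>k}\frac{(2r/s)^l}{\sqrt{l!}}\le e^{Ck}(4c_2)^k\|\psi\|_{\mathbf X}.
$$
Lemma A.2, together with $0\le S_j\le1$ on the real line, gives
$$
\max_j\|G_j\|_r\le e^{Ck}\int_{-r}^{-r/2}|R(\mathbf X,z)|\,dz+e^{Ck}(4c_2)^k\|\psi\|_{\mathbf X}.
$$
Choose $c_2$ so that the last coefficient is at most $e^{-k}$ and $c_4r^2\le k/2$. Since $\varphi\ge e^{-Ck}$ on the interval of integration, substitution into (B.12) proves (B.11).

*Step 2: the alternative density.* Let $\eta'=\delta e^{C_1k}$; we verify $\eta'\le\eta$ in Step 3. Consider the functions $b(\mathbf X,\kappa)$ with $|b|\le\eta'$ and $E(b\mid\mathbf X)=0$. Let $P_b$ be the unmonitored law under $(\gamma,\varphi(1+b))$.

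Given a bounded $\psi$, let $M(\mathbf X)$ be a conditional median of $R$, and take $b=\eta'\operatorname{sign}(R-M)$. The function $R(\mathbf X,\cdot)$ is analytic, so it is either constant or has an atomless distribution. In both cases $E(b\mid\mathbf X)=0$, and
$$
(P_b-P)\psi=\eta'E|R-M|.
$$
Also $(P'-P)M=0$ and $M^2\le2E(R^2\mid\mathbf X)$, so $\|M\|\le C\|\psi\|$. Applying (B.11) to $\psi-M$ gives
$$
\inf_b\,(P'-P_b)\psi\le C\delta e^{-c_4r^2}\|\psi\|.
$$

The densities $d(P'-P_b)/d(P+P')$ form a bounded convex subset of $L^2(P+P')$, and bounded $\psi$ are dense in that space. By the separation theorem, one of these densities has norm at most $2C\delta e^{-c_4r^2}$. Since $P_b\ge P/2$, the Hellinger distance between this $P_b$ and $P'$ is at most a constant times $\delta e^{-c_4r^2}$.

*Step 3: conclusion.* For monitored individuals, the two hypotheses are within Hellinger distance $C(\eta'+\delta)\le C\eta'$. The squared Hellinger distance for one individual is thus at most
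$$
C\delta^2\big(e^{-2c_4r^2}+pe^{2C_1k}\big).
$$
Choose $c_1$ so that $(2C_1+1)k\le L/2$. As $p\le e^{-L}$, the second term is then no larger than the first.

Take $\delta=c_5n^{-1/2}e^{c_4r^2}$, with $c_5\le1$ small enough that the squared distance is at most $1/(4n)$. Since $n\ge e^L$, we have $\delta\le\eta'\le e^{-L/4}$, so both hypotheses are admissible for large $L$. Le Cam's two-point method gives $\mathcal R\ge c\delta$. Finally, $r^2\ge cL/m$ and $r\ge\log k\to\infty$, so $n\mathcal R^2\ge e^{cL/m}$. ∎

### Proof of Lemma A.1

Fix $j$. Put $\partial=k^{-1}d/d\zeta$ and $\Pi(t)=\prod_{i\ne j}(t+\lambda_i)^k$. The operator $\Pi(\partial)$ annihilates every term of $R$ except the $j$th, so
$$
\Pi(\partial)R=e^{-k\lambda_j\zeta}\tilde P,\qquad \tilde P=\Pi(\partial-\lambda_j)P_j .
$$
For $|\zeta|\le1/4$ and $q\le Kk$, Cauchy's estimate gives $|\partial^qR(\zeta)|\le2(4K)^q\|R\|_{H^2}$. Thus $|\tilde P|\le e^{Ck}\|R\|_{H^2}$ on this disc. Since $\deg\tilde P<k$, it follows that $\|\tilde P\|_{H^2}\le e^{Ck}\|R\|_{H^2}$.

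On polynomials of degree less than $k$, the operator $\partial$ has norm at most one and satisfies $\partial^k=0$. Hence $P_j=\sum_{q<k}\alpha_q\partial^q\tilde P$, where the $\alpha_q$ are the Taylor coefficients of $1/\Pi(t-\lambda_j)$ at zero. Cauchy's estimate on the circle of radius $\frac12\min_i(\lambda_i-\lambda_{i-1})$ gives $|\alpha_q|\le e^{Ck}$ for $q<k$. ∎

### Proof of Lemma A.2

By continuity, assume that no $Q_j$ is identically zero. Normalise so that $\max_j\|Q_j\|_r=\|Q_{j_0}\|_r=1$. Put $R=\sum_jQ_jS_j$ and $\mathcal I=[-r,-r/2]$, and define
$$
Q_{jq}=\frac{(Q_jS_j)^{(q)}}{S_j}=\Big(\frac d{dz}-\gamma\lambda_je^{\gamma z}\Big)^qQ_j,\qquad
V=\frac{\det(Q_{jq})_{0\le j,q\le K}}{\prod_j\|Q_j\|_r}.
$$
Because $r\le k$, on any disc $|z|\le C'r$ we have $|Q_{jq}|\le e^{Ck}\|Q_j\|_r$ and $|V|\le e^{Ck}$, with $C$ depending on $C'$.

*Step 1: a point where $V$ is not small.* Let $M\ge1$ be a constant. If $w$ runs over the zeros of $Q_j$, then
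$$
|Q_j(z)|\ge\|Q_j\|_r\prod_w\frac{|z-w|}{r+|w|}.
$$
The average of $\log^+\{(r+|w|)/|z-w|\}$ over $z\in[Mr,2Mr]$ is bounded uniformly in $w$ and $r$. So on at least half of this interval, $|Q_j(z)|\ge e^{-Ck}\|Q_j\|_r$ for every $j$.

The points within $k^{-2}$ of a zero have total length at most $2(K+1)/k$. We can therefore choose such a point $z_0$ at distance at least $k^{-2}$ from all zeros. There $|Q_j^{(q)}/Q_j|\le k^{3q}$. Using $k\le e^r$ and (A.1), we get
$$
\frac{Q_{jq}(z_0)}{Q_j(z_0)e^{q\gamma z_0}}=(-\gamma\lambda_j)^q+O(e^{C_0r-\gamma Mr}),
$$
where $C_0$ does not depend on $M$. By (A.1), the Vandermonde matrix $((-\gamma\lambda_j)^q)$ has entries at most $e^{C_0r}$ and determinant at least $e^{-C_0r}$ in modulus. Taking $M$ large gives $|V(z_0)|\ge e^{-Ck}$.

*Step 2: transfer to $\mathcal I$.* The map $\zeta\mapsto-3r/4+(r/8)(\zeta+\zeta^{-1})$ sends the unit circle onto $\mathcal I$, and sends some $\zeta_0\in(1,C]$ to $z_0$. Hadamard's three-circles theorem, with radii $1,\zeta_0,\zeta_0^2$, gives
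$$
|V(z_0)|^2\le e^{Ck}\max_{\mathcal I}|V|.
$$
Hence $|V(z_1)|\ge e^{-Ck}$ for some $z_1\in\mathcal I$.

Row operations replace row $j_0$ of the determinant by $(R^{(q)}/S_{j_0})_q$, and $S_{j_0}\ge e^{-K}$ on $\mathcal I$. It follows that $|R^{(q)}(z_1)|\ge e^{-Ck}$ for some $q\le K$.

*Step 3: passing to the integral.* On $|z-z_1|\le1$ we have $|\lambda_je^{\gamma z}|\le C$, so $|R|\le e^{Ck}$. Let $T$ be the Taylor polynomial of $R$ at $z_1$ of degree $k^2$. Let $\mathcal J\subset\mathcal I$ be an interval of length $1/2$ containing $z_1$. Then $|R-T|\le e^{Ck}2^{-k^2}$ on $\mathcal J$.

Markov's inequality for polynomials gives both $\max_{\mathcal J}|T^{(q)}|\le k^C\max_{\mathcal J}|T|$ and $\max_{\mathcal J}|T|\le k^C\int_{\mathcal J}|T|$. Consequently,
$$
e^{-Ck}\le|T^{(q)}(z_1)|\le k^C\int_{\mathcal I}|R|+e^{Ck}2^{-k^2}.
$$
For large $k$ the last term is less than half of the left side, and the lemma follows. ∎
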